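# Assortment Optimization with Covering Constraints: Beyond the Greedy Bound, for One or Many Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study revenue maximization under the multinomial logit model when each of $K$ overlapping categories must be represented by a prescribed number of products. El Housni, Feng and Topaloglu gave a $1/(\log K+2)$-approximation for one customer segment and a $1/(m(\log K+2))$-approximation for $m$ segments. We improve both. For one segment, every constant $\kappa$ and large $K$, we obtain the ratio $1/(\log K-\log\log K-\kappa)$. Under the Exponential Time Hypothesis (ETH), the order of the $\log\log K$ saving is best possible. For $m$ segments and every fixed $\epsilon>0$, we obtain $1/(\log K-(1-o(1))\log\log K+\epsilon m)$, so the losses due to categories and segments add rather than multiply. In particular, the single-segment ratio extends to $O(\log K)$ segments up to a factor $1-\epsilon$. We show that under ETH it does not extend to $(\log K)^{1+\epsilon}$ segments, even up to a constant factor. All our algorithms are deterministic.

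**Key words:** assortment optimization, multinomial logit model, covering constraints, approximation algorithms

## 1. Introduction

A seller choosing which products to display must account for substitution, since a cheap product can draw customers away from an expensive one. Under the multinomial logit (MNL) model, this trade-off is easy to resolve when any assortment may be offered.

Supplier contracts and diversity goals restrict that freedom. They lead to *covering constraints*, which prescribe how many products of each category must appear. When categories overlap, meeting the constraints at little cost is a generalization of set cover.

El Housni, Feng and Topaloglu (2024), henceforth EFT, introduced this problem. Their main theorem is a $1/(\log K+2)$-approximation for $K$ categories, and they show that $(1+\epsilon)/\log K$ is NP-hard to attain. Two questions remain. How far below $\log K$ can the loss be pushed? For how many customer segments does such a guarantee survive? We answer the first up to the constant in the second-order term, and the second up to an arbitrarily small power of $\log K$.

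### 1.1. Main Contributions

Logarithms are natural, $K\ge3$, and $H_K=\sum_{k\le K}1/k$. We put
$$\lambda_K=\max\{2,\ \log K-\log\log K+\log\log\log K\}.$$

**Single-Segment Problem.** The best earlier ratio we know of in terms of $K$ is $1/H_K$. It follows by combining the greedy bound of Dobson (1982) with a reduction of Correa et al. (2010). Theorem 2 gives $1/\max\{1,\log K-\log\log K-\kappa\}$ for any constant $\kappa$, with arbitrary weights and thresholds. A known hardness result for set cover limits the saving to $O(\log\log K)$ (Proposition 1).

**Multi-Segment Problem.** For $m$ segments, EFT lose a factor $m(\log K+2)$, whereas their hardness results are of order $\log K$ and $m^{1-\epsilon}$. Theorem 5 reduces the loss to $\lambda_K+\epsilon m$, in time polynomial in $m$ and the rest of the input. For $m=\Theta(\log K)$, the loss falls from order $\log^2K$ to $(1+\epsilon)\log K$. Theorem 9 shows that a loss of $O(\log K)$ is impossible for $(\log K)^{1+\epsilon}$ segments.

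| Segments | Earlier ratio | This paper | Ratio ruled out |
|---|---|---|---|
| $m=1$ | $1/H_K$ | $1/(\log K-\log\log K-\kappa)$ | $1/(\log K-C\log\log K)$ |
| Constant $m$ | $(1-\epsilon)/(\log K+2)$ | $1/(\lambda_K+\epsilon)$ | as above |
| $m=O(\log K)$ | $\Omega(1/\log^2K)$ | $(1-\epsilon)/\log K$ | as above |
| $m\le(\log K)^{1+\epsilon}$ | $1/(m(\log K+2))$ | $1/(\lambda_K+\epsilon m)$ | $\Omega(1/\log K)$ |
| General $m$ | $1/(m(\log K+2))$ | $1/(\lambda_K+\epsilon m)$ | $\Omega(1/m^{1-\epsilon})$ (EFT) |

*Table 1. Guarantees for large $K$. The first four hardness entries assume ETH.*

### 1.2. Related Literature

We draw on three lines of work.

**Assortment Optimization under the MNL Model:** The unconstrained problem was solved by Talluri and van Ryzin (2004), and the totally unimodular case by Sumida et al. (2021). We take four ideas from EFT: expanding a cover of small weight, combining segments through Jensen's inequality, offering every product to the segments not being optimized, and encoding independent sets by covering constraints. Correa et al. (2010) reduce ratio objectives over upward-closed families to linear covering problems. The costs in Algorithm 2 follow their linearization.

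**Covering Problems:** For unweighted set cover on $K$ elements, greedy has ratio $\log K-\log\log K+\Theta(1)$ (Slavík 1997). For weighted set cover, Cygan et al. (2009) stop greedy early and finish exactly. When all thresholds equal one, Theorem 2 follows from their method. Applied directly to general thresholds, their analysis depends on the total demand, which can be as large as $nK$ with $n$ products. We keep their two-phase plan, but use pipage rounding (Ageev and Sviridenko 2004) in the first phase.

Several segments lead to covering integer programs, for which Chekuri and Quanrud (2019) obtain the ratio $\log K+\log\log K+O(1)$. Our valid inequalities are variants of the knapsack cover inequalities of Carr et al. (2000), and we use the ellipsoid method as they do. Treating expensive items separately and rounding a vertex for the rest goes back to Frieze and Clarke (1984).

**Hardness of Approximation:** Proposition 1 transfers a theorem of Harris (2016). Theorem 9 combines the set cover reduction of Lund and Yannakakis (1994) with the graph construction of Feige et al. (1996), so that their gaps multiply.

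## 2. Deterministic Single-Segment Assortment Optimization

Product $i\in\mathcal N=\{1,\dots,n\}$ has revenue $r_i\ge0$ and preference weight $v_i\ge0$. All data are rational. We write $x(A)=\sum_{a\in A}x_a$ and $z^+=\max\{z,0\}$. Assortment $S$ earns
$$R(S)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)}.$$
Given categories $C_1,\dots,C_K\subseteq\mathcal N$ and integers $0\le\ell_k\le|C_k|$, the problem is
$$\max_{S\subseteq\mathcal N}\ R(S)\quad\text{s.t.}\quad|S\cap C_k|\ge\ell_k\ \text{ for all }k.\tag{DAOC}$$

We use the standard equivalence
$$R(S)\ge z\iff\sum_{i\in S}(r_i-z)v_i\ge z.\tag{1}$$
It shows that some highest-revenue superset of a given $S$ has the form $S\cup\{i:r_i\ge z\}$. Such an *optimal expansion* can therefore be found in polynomial time.

### 2.1. Complexity of DAOC

We use ETH in its equivalent form that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001).

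**Proposition 1.** *Under ETH, there is a constant $C$ such that no polynomial-time algorithm is a $1/(\log K-C\log\log K)$-approximation for (DAOC) for all large $K$.*

The proof is in Appendix A.

### 2.2. Approximation Algorithm for DAOC

The algorithm scales a fractional cover by a factor $\alpha$ somewhat below $\log K$ and rounds it. The result may be infeasible, but its total shortfall is at most $2Ke^{-\alpha}$, however large the thresholds are. A logarithmic shortfall can be repaired optimally in polynomial time.

**Algorithm 1** (integer parameter $\alpha\ge2$). For each $\bar v\in\{v_1,\dots,v_n\}$ such that $E=\{i:v_i\le\bar v\}$ is feasible, do the following.

1. Find $x\in[0,1]^E$ minimizing $v\cdot x$ subject to $x(C_k\cap E)\ge\ell_k$ for all $k$.
2. Set $p_i=\min\{1,\alpha x_i\}$, $T=\{i:p_i=1\}$, $F_k=(C_k\cap E)\setminus T$ and $d_k=\ell_k-|C_k\cap T|$. Round $p$ to a set $Y$ by Lemma 3 below, with costs $v$ and
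$$\Phi(y)=\sum_{k:\,d_k=1}\ \prod_{i\in F_k}(1-y_i)+\sum_{k:\,d_k\ge2}2^{d_k-1}\prod_{i\in F_k}(1-y_i/2).$$
3. Compute a feasible $\hat S\supseteq Y$ of minimum weight by dynamic programming.
4. Record an optimal expansion of $\hat S$.

Return the best recorded assortment.

**Theorem 2.** *Algorithm 1 is a $1/(\alpha+3)$-approximation for (DAOC), and its running time is $4^{Ke^{-\alpha}}$ times a polynomial. Moreover, for every fixed $\kappa\ge0$, (DAOC) has a polynomial-time approximation algorithm with ratio*
$$\frac1{\max\{1,\ \log K-\log\log K-\kappa\}}.$$

The proof uses two lemmas. The first is pipage rounding under one budget.

**Lemma 3.** *Let $\Phi(y)=\sum_h\gamma_h\prod_{a\in E}(1-w_{ha}y_a)$, where $\gamma_h\ge0$ and $w_h\in[0,1]^E$. Given costs $c\ge0$ and $p\in[0,1]^E$, one can find in polynomial time a set $Y\supseteq\{a:p_a=1\}$ with*
$$c(Y)\le c\cdot p+\max_ac_a,\qquad\Phi(\mathbf 1_Y)\le\sum_h\gamma_he^{-w_h\cdot p}.$$

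*Proof.* Initially $\Phi(p)\le\sum_h\gamma_he^{-w_h\cdot p}$. We modify $p$ without increasing $\Phi$. Since $\Phi$ is nonincreasing on the cube, we first raise all zero-cost coordinates to one.

While two coordinates $a,a'$ are fractional, consider the line $p+\xi(\mathbf 1_a/c_a-\mathbf 1_{a'}/c_{a'})$. The cost is constant along it. Each term of $\Phi$ has degree at most two in $\xi$, with a nonpositive coefficient of $\xi^2$, so $\Phi$ is concave along the line. Hence one of the two points where the line leaves the cube has value at most $\Phi(p)$. Moving there makes another coordinate integral.

At most one fractional coordinate remains at the end, and we raise it to one. ∎

**Lemma 4.** *After Step 2, the shortfalls $\delta_k=(\ell_k-|Y\cap C_k|)^+$ satisfy $\sum_k\delta_k\le2Ke^{-\alpha}$.*

*Proof.* Since $Y\supseteq T$, we have $\delta_k=(d_k-|Y\cap F_k|)^+$. This is zero if $d_k\le0$. If $d_k=1$, it equals the $k$-th term of $\Phi(\mathbf 1_Y)$. If $d_k\ge2$, it is at most that term, because $u^+\le2^{u-1}$ for every integer $u$. Thus $\sum_k\delta_k\le\Phi(\mathbf 1_Y)$.

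Since $x_i\le1$ on $T$, we have $x(F_k)\ge d_k$, and so $p(F_k)\ge\alpha d_k$. In the bound of Lemma 3, a category with $d_k=1$ therefore contributes at most $e^{-\alpha}$. A category with $d_k\ge2$ contributes at most
$$2^{d_k-1}e^{-\alpha d_k/2}=2e^{-\alpha}\big(2e^{-\alpha/2}\big)^{d_k-2}\le2e^{-\alpha},$$
because $\alpha\ge2$. ∎

*Proof of Theorem 2.* The dynamic program in Step 3 scans the products outside $Y$. For each vector of remaining shortfalls, it stores a lightest set attaining that vector. By Lemma 4, the number of vectors is
$$\prod_k(\delta_k+1)\le2^{\sum_k\delta_k}\le4^{Ke^{-\alpha}}.$$
This gives the running time.

Let $S^*$ be optimal. We may assume $R(S^*)>0$. Consider the iteration with $\bar v=\max_{i\in S^*}v_i$. There $v\cdot x\le v(S^*)$ and $\bar v\le v(S^*)$, so Lemma 3 gives $v(Y)\le(\alpha+1)v(S^*)$. Since $Y\cup S^*$ is feasible, $v(\hat S)\le(\alpha+2)v(S^*)$. The optimal expansion earns at least
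$$R(\hat S\cup S^*)\ge\frac{\sum_{i\in S^*}r_iv_i}{1+(\alpha+3)v(S^*)}\ge\frac{R(S^*)}{\alpha+3}.$$

For the second claim, set $\alpha=\lfloor\log K-\log\log K-\kappa\rfloor-3$. If $\alpha\ge2$, Algorithm 1 has the required ratio. It runs in polynomial time because $Ke^{-\alpha}\le e^{\kappa+4}\log K$.

If $\alpha<2$, then $K$ is bounded in terms of $\kappa$, and we solve the problem exactly. For a given $z$, a dynamic program over the at most $(n+1)^K$ vectors of category counts maximizes $\sum_{i\in S}(r_i-z)v_i$ over feasible $S$. By (1), it finds a feasible assortment earning at least $z$ whenever one exists. The values $R(S)$ are rationals of polynomial length, so polynomially many bisection steps on $z$ find an optimum. ∎

## 3. Multi-Segment Assortment Optimization

Segment $j\in\mathcal M=\{1,\dots,m\}$ arrives with probability $\theta_j>0$, where $\sum_j\theta_j=1$. Its preference weights $v_{ij}\ge0$ define a revenue function $R_j$. The thresholds $\ell_k\in[0,|C_k|]$ may now be fractional. The problem is
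$$\max_{S_1,\dots,S_m\subseteq\mathcal N}\ \sum_j\theta_jR_j(S_j)\quad\text{s.t.}\quad\sum_j\theta_j|S_j\cap C_k|\ge\ell_k\ \text{ for all }k.\tag{m-DAOC}$$

**Theorem 5.** *For every fixed $\epsilon>0$, (m-DAOC) has a $1/(\lambda_K+\epsilon m)$-approximation algorithm whose running time is polynomial in the input size, with $m$ part of the input.*

We reduce the problem to a *sized cover* problem. There, each item $a\in E$ has a cost $c_a\ge0$ and a size $s_a>0$, and we are given sets $E_1,\dots,E_K\subseteq E$ and demands $b_k$:
$$\min_{Y\subseteq E}\ c(Y)\quad\text{s.t.}\quad s(Y\cap E_k)\ge b_k\ \text{ for all }k.\tag{SC}$$
A feasible $Y$ is called a cover. A $\beta$-approximation for (SC) returns a cover of cost at most $\beta$ times the minimum.

### 3.1. Reduction to a Covering Problem

EFT guess one coefficient per segment from a geometric grid. We instead guess how $L$ equal units of revenue are shared among a block of at most $L$ segments. Each block has at most $4^L$ such allocations, so we can afford $L=\Theta(\log K)$.

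Let $Z$ be the optimal value and $Z_0=\sum_j\theta_jR_j(\mathcal N)$. If $Z_0=0$, every solution earns zero. Assume therefore that $0<Z_0\le Z\le\max_ir_i$. Let $\mathcal T$ be the geometric grid that starts at $Z_0/(L+3m)$, has ratio $(L+3m)/(L+2m)$, and is truncated at $\max_ir_i$. It has polynomial size and contains a value $\tau$ with
$$\frac Z{L+3m}\le\tau\le\frac Z{L+2m}.\tag{2}$$

Split $\mathcal M$ into $q=\lceil m/L\rceil$ blocks of at most $L$ segments. Let $\mathcal U$ be the set of vectors $u\in\mathbb Z_{\ge0}^m$ that are supported in a single block and sum to $L$. Then $|\mathcal U|\le q\binom{2L-1}{L}\le m4^L$.

**Algorithm 2** (integer parameter $L\ge1$). For each $(\tau,u)\in\mathcal T\times\mathcal U$, do the following.

1. Let $J=\{j:u_j>0\}$. For $j\in J$, set $z_j=\tau u_j/\theta_j$ and $P_j=\sum_i(r_i-z_j)^+v_{ij}$. Skip this pair if $P_j<z_j$ for some $j\in J$.
2. Find an approximate solution $Y$ of (SC) with $E=\mathcal N\times J$, $E_k=C_k\times J$, and
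$$s_{(i,j)}=\theta_j,\qquad c_{(i,j)}=\frac{u_j}L\cdot\frac{(z_j-r_i)^+v_{ij}}{P_j},\qquad b_k=\ell_k-|C_k|\sum_{j\notin J}\theta_j.$$
3. Record $S_j=\{i:(i,j)\in Y\}\cup\{i:r_i\ge z_j\}$ for $j\in J$, and $S_j=\mathcal N$ for $j\notin J$.

Return the best recorded solution.

In Step 2, $E$ itself is a cover, and there are at most $\min\{m,L\}$ distinct sizes. The choice of $b_k$ makes every recorded solution feasible.

**Lemma 6.** *If Step 2 uses a $\beta$-approximation, Algorithm 2 earns at least $Z/\big((1+\beta)(1+3m/L)\big)$.*

*Proof.* Let $(S_j^*)$ be optimal and let $\tau$ satisfy (2). Then
$$\sum_j\left\lfloor\frac{\theta_jR_j(S_j^*)}\tau\right\rfloor\ge\frac Z\tau-m\ge L+m\ge qL.$$
Some block contributes at least $L$ to this sum. Hence some $u\in\mathcal U$ has $\tau u_j\le\theta_jR_j(S_j^*)$ for all $j$. We analyze the pair $(\tau,u)$.

For $j\in J$ we have $R_j(S_j^*)\ge z_j$, so (1) gives
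$$\sum_{i\in S_j^*}(z_j-r_i)^+v_{ij}\le P_j-z_j.$$
Thus the pair is not skipped, and $\{(i,j):j\in J,\ i\in S_j^*\}$ is a cover of cost at most one. Define
$$\eta_j=\frac1{P_j}\sum_{i\in S_j}(z_j-r_i)^+v_{ij}.$$
Then $\sum_{j\in J}(u_j/L)\eta_j=c(Y)\le\beta$.

Fix $j\in J$ and put $z'=z_j/(1+\eta_j)$. If $r_i\ge z_j$, then $i\in S_j$ and $r_i-z'\ge r_i-z_j$. If $r_i<z_j$, then $r_i-z'\ge-(z_j-r_i)/(1+\eta_j)$, because $r_i\ge0$. Therefore
$$\sum_{i\in S_j}(r_i-z')v_{ij}\ge P_j-\frac{\eta_jP_j}{1+\eta_j}=\frac{P_j}{1+\eta_j}\ge z'.$$
By (1), $R_j(S_j)\ge z_j/(1+\eta_j)$. Jensen's inequality and (2) now give
$$\sum_{j\in J}\theta_jR_j(S_j)\ge L\tau\sum_{j\in J}\frac{u_j/L}{1+\eta_j}\ge\frac{L\tau}{1+\beta}\ge\frac Z{(1+\beta)(1+3m/L)}.\qquad∎$$

### 3.2. Approximation Algorithm for m-DAOC

The constant-$m$ analysis of EFT applies the greedy bound $H_K$ to a problem of the form (SC). We cannot rely on that bound, because it fails for unequal sizes. Take one constraint with demand $1$, and three items with (size, cost) equal to $(1-\delta,\delta)$, $(1-\delta,1)$ and $(\delta,2\delta)$. For small $\delta$, selecting by cost per unit of size pays $1+\delta$, while the optimum is $3\delta$.

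We instead rewrite each constraint as a few inequalities with no coefficient strictly between $1/2$ and $1$. Such inequalities round almost as well as set cover constraints.

**Lemma 7.** *Suppose there are at most $g$ distinct sizes. For any $T\subseteq E$ and any $k$, one can compute in polynomial time a set $W_k(T)$ of at most $g+1$ vectors in $([0,1/2]\cup\{1\})^E$, all vanishing on $T$, such that for every $Y\subseteq E$,*
$$T\cup Y\text{ satisfies constraint }k\iff w(Y)\ge1\text{ for all }w\in W_k(T).$$

*Proof.* Let $b=b_k-s(T\cap E_k)$ and $F=E_k\setminus T$. If $b\le0$, take $W_k(T)=\varnothing$. Otherwise, call $a\in F$ *large* if $s_a>b/2$ and *small* if not. We use a vector $w^0$, and a vector $w^\sigma$ for each size $\sigma\in(b/2,b)$. They vanish outside $F$, and on $F$ they are
$$w^0_a=\begin{cases}1,&a\text{ large},\\ s_a/b,&a\text{ small},\end{cases}\qquad w^\sigma_a=\begin{cases}1,&a\text{ large},\ s_a\ne\sigma,\\ 1/2,&s_a=\sigma,\\ \frac12\min\{1,s_a/(b-\sigma)\},&a\text{ small}.\end{cases}$$

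Suppose $s(Y\cap F)\ge b$. Clearly $w^0(Y)\ge1$. For $w^\sigma$ there are three cases.

- If $Y$ has a large item of size other than $\sigma$, or two items of $F$ of size $\sigma$, then $w^\sigma(Y)\ge1$.
- If $Y$ has exactly one large item and its size is $\sigma$, the small items of $Y$ have total size at least $b-\sigma$. They contribute at least the missing $1/2$.
- If $Y$ has no large item, then $w^\sigma(Y)\ge w^0(Y)\ge1$. Indeed, $w_a^\sigma\ge s_a/b$ for small $a$, since $s_a/b\le1/2$ and $2(b-\sigma)<b$.

Conversely, suppose $s(Y\cap F)<b$. Then $Y$ has at most one large item. If it has none, $w^0(Y)<1$. If it has one, of size $\sigma$, then $\sigma<b$ and the small items of $Y$ have total size below $b-\sigma$. Hence $w^\sigma(Y)<1$. ∎

**Lemma 8.** *Let $\alpha\ge1$ be an integer and $t=\lceil4(g+1)Ke^{-\alpha}\rceil$. Feasible instances of (SC) with at most $g$ distinct sizes have an $(\alpha+4)$-approximation. Its running time is $(t+1)^{tg}$ times a polynomial in $\alpha$ and the input size.*

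*Proof.* If the zero-cost items form a cover, return them. Otherwise, let $Y^*$ be an optimal cover. Its cost lies between the smallest positive cost and $c(E)$. We try all values $B$ on a geometric grid of ratio $(\alpha+4)/(\alpha+3)$ spanning this range, abandon any trial in which a step fails, and return the cheapest cover found. It suffices to analyze a trial with
$$c(Y^*)\le B\le\frac{\alpha+4}{\alpha+3}\,c(Y^*).$$
Delete all items of cost above $B$.

**Step 1. A fractional cover.** Let $Q$ consist of all $x\in[0,1]^E$ with $c\cdot x\le B$ and $w\cdot x\ge1$ for all $T$, $k$ and $w\in W_k(T)$. By Lemma 7, $\mathbf 1_{Y^*}\in Q$.

Run the ellipsoid method on $Q$. At a query point $x$, test only the box constraints, the budget, and the inequalities for the single set $T=\{a:\alpha x_a\ge1\}$. Return a violated inequality if there is one, and otherwise stop. Until we stop, our answers are those of a separation oracle for $Q$. Given such an oracle, the ellipsoid method finds in polynomial time a point of a nonempty polytope defined by inequalities of polynomial length (Grötschel et al. 1988). So we stop in polynomial time, with a point $x$ and its set $T$ passing all the tests.

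**Step 2. Rounding.** Apply Lemma 3 to $p_a=\min\{1,\alpha x_a\}$ and
$$\Phi(y)=4\sum_k\ \sum_{w\in W_k(T)}\ \prod_a(1-w_ay_a).$$
Each $w$ vanishes on $T$, so $w\cdot p=\alpha\,w\cdot x\ge\alpha$. We obtain $Y\supseteq T$ with $c(Y)\le(\alpha+1)B$ and $\Phi(\mathbf 1_Y)\le t$.

If $Y$ violates constraint $k$, then $w(Y)<1$ for some $w\in W_k(T)$. In particular, $w_a\le1/2$ for all $a\in Y$. By convexity, $1-\xi\ge4^{-\xi}$ on $[0,1/2]$, so the corresponding term of $\Phi(\mathbf 1_Y)$ is at least $4^{1-w(Y)}>1$. Hence $Y$ violates at most $t$ constraints. Call them *open*.

**Step 3. Completion.** Call an item outside $Y$ *expensive* if its cost exceeds $B/t$, and *cheap* otherwise. The *profile* of a set lists, for each open $k$ and each size, the number of its items of that size in $E_k$. At most $(t+1)^{tg}$ profiles have all entries at most $t$. A dynamic program scanning the expensive items finds a cheapest set of them for each attainable profile of this kind.

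For each such set, solve the linear program that meets the remaining open demands with cheap items at minimum cost, using variables in $[0,1]$. If it is feasible, an optimal vertex has at most $t$ fractional coordinates. Rounding them up adds at most $B$ to the cost. Keep the cheapest completion obtained.

The cover $Y^*$ has fewer than $t$ expensive items, so their profile is among those tried. Sets with equal profiles contribute equally to every open constraint. For this profile, the cheap items of $Y^*$ are therefore feasible in the linear program, and the completion costs at most $c(Y^*)+B\le2B$.

The total cost is at most $(\alpha+3)B\le(\alpha+4)c(Y^*)$. ∎

*Proof of Theorem 5.* Set $L=\lceil12\log K/\epsilon\rceil$ and $g=\min\{m,L\}$. Then $4^L$ is polynomial in $K$, so Algorithm 2 has polynomially many iterations. Choose a constant $\kappa$, depending only on $\epsilon$, such that
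$$2\log(m+1)+6-\kappa\le\epsilon m/2\quad\text{for all }m\ge1.$$
Put $\alpha=\lceil\lambda_K+2\log(g+1)-\kappa\rceil$.

Suppose first that $K$ exceeds a sufficiently large constant depending on $\epsilon$. Then $\alpha\ge1$ and $\alpha+5\le2\log K$. We use Lemma 8 in Step 2 of Algorithm 2, with
$$t\le\left\lceil\frac{4e^\kappa\log K}{(g+1)\log\log K}\right\rceil.$$
If $t=1$, then $(t+1)^{tg}\le2^L$. Otherwise, $tg\le8e^\kappa\log K/\log\log K$ and $\log(t+1)=O(\log\log K)$. In both cases $(t+1)^{tg}$ is polynomial in $K$. By Lemma 6, the loss is at most
$$(\alpha+5)\Big(1+\frac{3m}L\Big)\le\lambda_K+2\log(m+1)+6-\kappa+\frac{6m\log K}L\le\lambda_K+\epsilon m.$$

For the remaining values of $K$, both $K$ and $g$ are bounded. A dynamic program over the at most $(|E|+1)^{Kg}$ profiles for all $K$ constraints then solves (SC) exactly. Lemma 6 bounds the loss by $2+6m/L\le\lambda_K+\epsilon m$. ∎

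### 3.3. Complexity beyond Logarithmically Many Segments

For any constants $D$ and $\epsilon$, Theorem 5 with parameter $\epsilon/D$ gives a $(1-\epsilon)/\log K$-approximation whenever $m\le D\log K$ and $K\ge8$. This range of $m$ is nearly the largest possible.

**Theorem 9.** *Assume ETH, and fix $\epsilon,\gamma>0$. No polynomial-time algorithm is a $\gamma/\log K$-approximation for (m-DAOC) on all instances with $K$ large and $m\le(\log K)^{1+\epsilon}$. This holds even with equal arrival probabilities.*

The proof is in Appendix B.

## 4. Conclusion

Under ETH, the best polynomial-time ratio for (DAOC) is $1/(\log K-\Theta(\log\log K))$. With $m$ segments, a loss of $\lambda_K+\epsilon m$ suffices. A loss of order $\log K$ is therefore attainable for $O(\log K)$ segments, and under ETH it is not attainable for $(\log K)^{1+\epsilon}$ segments.

Three questions remain. We do not determine the best coefficient of $\log\log K$. We do not know whether the term $\log\log\log K$ in $\lambda_K$ is necessary. Finally, the exponents of our running times grow with $\kappa$ and $1/\epsilon$, so practical algorithms with comparable guarantees would be of interest.

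## Appendix A. Proof of Proposition 1

Harris (2016) shows that under ETH there is a constant $C_0$ such that set cover on $K$ elements has no polynomial-time approximation within $\log K-C_0\log\log K$.

We transfer this bound by a version of the reduction in EFT. Create a product with revenue $0$ and weight $2K$ for each set. For each element, create a category with threshold one, consisting of the sets that contain it. Add one product with revenue and weight equal to one. Together with that product, a cover by $q$ sets earns $1/(2+2Kq)$.

Let $q^*$ be the minimum size of a cover. A $1/\beta$-approximation with $\beta\le K$ yields a cover of size $q\le\beta q^*+\beta/K\le(\beta+1)q^*$. The claim follows with $C=C_0+1$. ∎

## Appendix B. Proof of Theorem 9

A *projection game* is a bipartite multigraph with left and right alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to that of its right endpoint. The game *encodes* a formula with soundness $\delta$ if all edges can be satisfied when the formula is satisfiable, and at most a $\delta$ fraction otherwise.

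We use three published results. In the first two, the input is a 3-SAT formula with $\nu$ clauses.

- **(a)** For fixed $\delta>0$, an encoding with soundness $\delta$, $\nu^{1+o(1)}$ edges and constant alphabets can be built in polynomial time (Moshkovitz and Raz 2010).
- **(b)** For any $\delta\in(0,1/2)$, an encoding with soundness $\delta$ can be written down in time $\nu^{O(\log(1/\delta))}$ (Arora et al. 1998, Raz 1998).
- **(c)** For any integer $h\ge1$, one can list in time $2^{O(h)}\mathrm{poly}(|\Sigma'|)$ a family of maps $\Sigma'\to\{0,1\}$ that realizes every pattern on every set of at most $h$ symbols (Naor et al. 1995).

Given a formula, put $\rho=\lceil\nu^{1/(1+\epsilon/2)}\rceil$. Let $\delta>0$ be a constant to be chosen in Step 4.

**Step 1. A graph.** Take the game from (a), with $M$ edges. Create a vertex $(e,\sigma)$ for each edge $e$ and left label $\sigma$. This vertex assigns $\sigma$ and $\pi_e(\sigma)$ to the endpoints of $e$. Join two vertices if they assign different labels to a common endpoint.

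The resulting graph $G$ has $m=\nu^{1+o(1)}$ vertices. Its independence number is the largest number of edges of the game that can be satisfied together. This is $M$ for a satisfiable formula. For an unsatisfiable formula, it lies between $1$ and $\delta M$.

**Step 2. A set cover instance.** Take the game from (b) with soundness $1/(9\rho^2)$. Let it have $M'$ edges and no isolated vertices, and write $a(e)$ for the left endpoint of $e$. Take the family $\mathcal F$ from (c) with $h=4\rho$.

For each left vertex $a$ and label $\sigma$, create a set $(a,\sigma)$ of cost $\deg(a)/M'$. Create an element $(e,e',f)$ for each $f\in\mathcal F$ and each ordered pair of edges, possibly equal, with the same right endpoint. This element belongs to

- the sets $(a(e),\sigma)$ with $f(\pi_e(\sigma))=0$, and
- the sets $(a(e'),\sigma)$ with $f(\pi_{e'}(\sigma))=1$.

The construction takes time $\nu^{O(\log\rho)}2^{O(\rho)}=2^{O(\rho)}$. If the formula is satisfiable, a satisfying labeling gives a cover of cost one. We may thus assume that every element belongs to some set, since otherwise the formula is unsatisfiable.

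We claim that for an unsatisfiable formula every cover costs more than $\rho$. Suppose a cover costs at most $\rho$, and let $\Lambda_a$ be the set of labels it uses at $a$. Draw $e$ uniformly, and then draw $e'$ uniformly among the edges with the same right endpoint. Both edges are uniformly distributed, so
$$\mathbb E\big[|\Lambda_{a(e)}|+|\Lambda_{a(e')}|\big]\le2\rho.$$
With probability at least $1/2$, this sum is at most $4\rho$. In that event $\pi_e(\Lambda_{a(e)})$ and $\pi_{e'}(\Lambda_{a(e')})$ intersect. Otherwise, some $f\in\mathcal F$ would equal $1$ on the first and $0$ on the second, and $(e,e',f)$ would be uncovered.

Now give each left vertex $a$ a uniform label from $\Lambda_a$. Independently, let each right vertex draw a uniform incident edge $e'$ and a uniform $\sigma'\in\Lambda_{a(e')}$, and take the label $\pi_{e'}(\sigma')$. Use an arbitrary label whenever a list is empty. In the event above, $|\Lambda_{a(e)}||\Lambda_{a(e')}|\le4\rho^2$. The expected fraction of satisfied edges is therefore at least $1/(8\rho^2)$. This contradicts soundness and proves the claim.

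**Step 3. The assortment instance.** The segments are the vertices of $G$, each with probability $1/m$. One common product has revenue one and weight one in every segment. Segment $j$ also has private products:

- a copy of each set from Step 2, with weight equal to its cost;
- a product $y_j$ of weight $m\rho$.

Private products have revenue zero, and weight zero in all other segments. There are two kinds of categories.

- For each segment $j$ and each element, let $C$ consist of $j$'s copies of the sets containing that element. Its threshold is $|C|-(|C|-1)/m$. The constraint reads $\sum_{j'}|S_{j'}\cap C|\ge(m-1)|C|+1$, which forces $S_j\cap C\ne\varnothing$.
- For each edge $\{j,j'\}$ of $G$, the category $\{y_j,y_{j'}\}$ has threshold $2-1/m$. This forces $y_j\in S_j$ or $y_{j'}\in S_{j'}$.

Suppose the formula is satisfiable. Fix an independent set $I$ of size $M$ and a cover of cost one. From each $j\in I$, withhold $y_j$ and $j$'s own copies of the sets outside the cover. Offer everything else to every segment. This solution is feasible, and each $j\in I$ earns $1/3$. The optimum is therefore at least $M/(3m)$.

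Suppose the formula is unsatisfiable. In a feasible solution, the private copies offered to each segment form a cover, so every segment earns less than $1/\rho$. The segments with $y_j\notin S_j$ form an independent set, so there are at most $\delta M$ of them. Every other segment earns less than $1/(m\rho)$. Since $\delta M\ge1$, the optimum is at most
$$\frac{\delta M+1}{m\rho}\le\frac{2\delta M}{m\rho}.$$

**Step 4. Parameters.** The instance has size $2^{O(\rho)}$. Repeating categories if needed, we ensure for large $\nu$ that $\rho\le\log K\le A\rho$, where $A$ is a constant independent of $\delta$. For large $\nu$ we also have
$$m=\nu^{1+o(1)}\le\rho^{1+\epsilon}\le(\log K)^{1+\epsilon}.$$

Choose $\delta<\gamma/(6A)$. On a satisfiable formula, a $\gamma/\log K$-approximation earns at least
$$\frac{\gamma M}{3Am\rho}>\frac{2\delta M}{m\rho}.$$
A polynomial-time algorithm with this ratio would therefore decide 3-SAT in time $2^{O(\rho)}=2^{o(\nu)}$, contradicting ETH. ∎
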